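# Tolerance is Not Sufficient for Integration: Single-Peaked Swap Schelling Dynamics on Tori with Large Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Residential segregation in Schelling's model is commonly explained by a bias of the agents towards their own type. Single-Peaked Swap Schelling Games with peak $1/2$ have no such bias: agents want a fifty-fifty neighborhood and dislike both deviations from it equally. On regular graphs their profitable swaps are known to converge. We show that they can nevertheless destroy integration.

We consider tori of any fixed dimension with Moore neighborhoods of sufficiently large radius $w$, and let the size of the torus tend to infinity. The initial coloring is uniformly random, so almost all agents start close to their peak. Randomly activated agents then perform random profitable swaps. With high probability, the final equilibrium has a constant fraction of agents at constant distance from their peak. Its dissimilarity index is at least a constant on tracts whose diameter is a small constant times $w$. Moreover, at every sufficiently large fixed time, a constant fraction of the agents live in monochromatic cubes of radius $\Omega(w)$. These constants do not depend on $w$.

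For peaks below $1/2$ and uniformly random meetings, we find a threshold on tori of suitable polynomial size. The random coloring is stable with high probability if the minority share is below the peak. If the share is above the peak, the expected dissimilarity index becomes at least a constant.

## 1 Introduction

Many cities are divided into areas that are dominated by one group. Schelling [1971] showed that this does not require strong prejudice, since a mild wish for neighbors of one's own type can already separate two groups. A natural hope is that segregation disappears once this wish is replaced by a wish for mixed neighborhoods.

Bilò, Bilò, Lenzner and Molitor [2022] introduced a game in which this hope can be tested. Motivated by survey data, they give the agents a utility that is single-peaked in the fraction of same-type neighbors. Two agents exchange their homes only if both strictly gain. For tolerant agents, whose peak is at most $1/2$, they prove that on regular graphs every such swap decreases the number of monochromatic edges. Hence the agents always reach an equilibrium, and every step seems to make the city more mixed.

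This leaves open which equilibrium is reached. We study this question in the classical geometry of Schelling's model, starting from a random placement. For large neighborhoods this placement is almost ideal for agents who want a fifty-fifty mix. We prove that their attempts to remove the remaining small imbalances amplify these imbalances until homogeneous blocks appear.

### Model

Fix a dimension $d\ge1$. The residential area is the torus $V=(\mathbb Z/L\mathbb Z)^d$ with $n=L^d$ nodes. Distances are $\ell_\infty$-distances, and two distinct nodes are adjacent if their distance is at most $w$. We put $W=2w+1\le L$. Every closed neighborhood $N[v]$ has $D=W^d$ nodes, and the degree is $\delta=D-1$.

Every node is occupied by one agent, who is blue or red. A *placement* is a vector $x\in\{0,1\}^V$, where $1$ stands for blue. Let $f_v(x)$ be the fraction of nodes in $N[v]$ that have the color of $v$.

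Following Bilò et al. [2022], the agent on $v$ has utility $p(f_v(x))$. The function $p$ is strictly increasing on $[0,\Lambda]$, has $p(0)=0$ and $p(\Lambda)=1$, and satisfies
$$p(y)=p\left(\frac{\Lambda(1-y)}{1-\Lambda}\right)\qquad\text{for }y\in[\Lambda,1].$$
We always assume that the *peak* $\Lambda$ lies in $(0,1/2]$. A swap of two agents is *profitable* if it strictly increases both utilities. A placement without profitable swaps is a *swap equilibrium* (SE). Our results hold for every such $p$.

In the initial placement $X_0$, every node is blue independently with probability $\beta\in(0,1/2]$. We consider two continuous-time processes $(X_t)$.

- In the *search dynamics*, every agent is activated at rate $1$. If she has profitable swaps, she performs one of them, chosen uniformly at random.
- In the *meeting dynamics*, every pair of agents meets at rate $1/n$ and swaps if this is profitable.

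Both processes end in a SE, by Lemma 1 below.

We measure segregation by the *dissimilarity index* [Massey and Denton, 1988]. Partition $V$ into *tracts*. If tract $T$ contains $b_T$ of the $b$ blue agents and $r_T$ of the $r$ red agents, then
$$\mathsf{Dis}(x)=\frac12\sum_T\left|\frac{b_T}{b}-\frac{r_T}{r}\right|\in[0,1].$$
We put $\mathsf{Dis}=0$ if a color is absent. For tracts with $\Omega(w^d)$ nodes each, the initial placement has expected index $O(w^{-d/2})$.

### Related Work

Bilò et al. [2022] study the existence of equilibria and the quality of the best and the worst one. Friedrich et al. [2023] do the same for agents who jump to empty nodes. Neither paper analyzes the outcome of a random process.

Segregation of agents who like mixed neighborhoods is known in other models. Zhang [2004] proves it for noisy swaps with transferable utilities, where agents prefer being in the majority to being in the minority. Pancs and Vriend [2007] obtain it in simulations with vacancies, and on a ring where movers squeeze in between other agents. Grauwin et al. [2009a] show that jumping agents of a single type can overcrowd blocks although they prefer half-filled ones. For two types, Grauwin et al. [2009b] identify the asymmetry of the utility as a key cause of segregation. In their noisy simulations with vacancies and small neighborhoods, the symmetric peak yields mixed states. We are not aware of an earlier proof of segregation by strictly profitable swaps under a symmetric peak.

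Noise-free dynamics from a random start have been analyzed for threshold utilities [Brandt et al., 2012; Barmpalias et al., 2016; Immorlica et al., 2017; Holden and Sheffield, 2020]. A main tool there is that large monochromatic regions never dissolve. This fails in our setting, where the agents in such regions want to leave. We do use the idea of Brandt et al. [2012] to replace swaps by flips of single nodes via the symmetry between the colors.

Two further ideas come from other fields. In soft-matter physics, a bounded repulsive interaction is predicted to create clusters if its Fourier transform takes negative values [Likos et al., 2001]. This is the mechanism behind our results. The comparison of two trajectories through an indefinite quadratic form is known from differential equations [Smith, 1980; Sanchez, 2009].

### Our Contribution

Table 1 gives an overview.

| Peak and blue share | Dynamics | Torus | Outcome |
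|---|---|---|---|
| $\Lambda=\beta=1/2$ | search | $L\to\infty$ | W.h.p. the final SE has $\mathsf{Dis}\ge c$, and $cn$ agents miss the peak by at least $c$ (Thm. 2a). |
| $\Lambda=\beta=1/2$ | search | $L\to\infty$ | At each large fixed time, w.h.p. $cn$ nodes are centers of monochromatic cubes of radius $cw$ (Thm. 2b). |
| $\beta<\Lambda\le1/2$ | any | $\log L=o(D)$ | W.h.p. the initial placement is a SE (Thm. 3a). |
| $\Lambda<\beta\le1/2$ | meeting | $L\ge W^4$ | The final SE has $\mathbb E\,\mathsf{Dis}\ge c$ (Thm. 3b). |

*Table 1: Summary of the results for sufficiently large $w$. Tracts have diameter at most $cw$. The constant $c>0$ depends only on $d$, $\Lambda$ and $\beta$.*

Our main result is Theorem 2. It exhibits Schelling's paradox without own-type bias, mistakes or side payments. The loss in utility is avoidable, since for even $L$ there is a SE that is optimal for all agents at once.

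The segregation takes place at a scale proportional to $w$, but smaller than a whole neighborhood. An affected agent lives among her own type and is at the same time outnumbered in $N[v]$. This explains why homogeneous blocks can emerge while the number of monochromatic edges falls.

Both segregation results follow from a general instability theorem (Theorem 1). It bounds the decrease of the potential from below without describing the trajectory of the process.

## 2 Preliminaries

In this section, we express the potential as a quadratic form, relate it to segregation, and collect the spectral facts that we need.

For vectors in $\mathbb R^V$ we use the normalized inner product and norms
$$\langle a,\psi\rangle=\frac1n\sum_va_v\psi_v,\qquad \|a\|_q^q=\frac1n\sum_v|a_v|^q.$$
The average of the entries of $a$ is $\bar a$. Let $A$ be the adjacency matrix. For a placement $x$ we put $s=x-\beta\mathbf 1$ and define the *field* and the *energy*
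$$h(x)=As,\qquad \mathcal E(x)=\langle s,As\rangle .$$
Note that $|s_v|\le1$ and $|h_v|\le D$. By regularity, $n\mathcal E(x)$ differs from the number of monochromatic edges by a term that depends only on $b$.

For $\beta=1/2$, the *level* of $v$ is $\ell_v=2s_vh_v$. It is an integer because $\delta$ is even, and
$$f_v=\frac12+\frac{\ell_v+1/2}{D}.\tag{1}$$
We call $v$ *unstable* if $\ell_v\ge1$.

Part (a) of the next lemma is due to Bilò et al. [2022]. We include a short proof.

**Lemma 1.** *(a) In a profitable swap, the two agents have different colors, both are above the peak, and $\mathcal E$ strictly decreases.*

*(b) Let $\Lambda=\beta=1/2$. Agents of different colors on $u$ and $v$ have a profitable swap if and only if they are not adjacent and $\ell_u=\ell_v\ge1$.*

*Proof.* (a) Agents of the same color only exchange their utilities, so the colors differ. Let $y\le y'$ be the numbers of own-color nodes in the two closed neighborhoods. Let $i=1$ if the agents are adjacent and $i=0$ otherwise. The swap increases both numbers by $k=D+1-i-y-y'$.

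Suppose that $k\ge0$. Then $y'+k\ge\max\{y',D-y'\}$. Since $\Lambda\le1/2$, the function $p$ decreases on $[1/2,1]$ and satisfies $p(1-z)\le p(z)$ for $z\le1/2$. So the second agent does not gain. Hence $k<0$, and an agent gains from this only if she is above the peak. The number of monochromatic edges changes by $2k<0$.

(b) By (1), the utility strictly decreases in $|\ell+1/2|$. The agent from $u$ gets level $-\ell_v-i$, and the agent from $v$ gets level $-\ell_u-i$. For $i=1$ they exchange their utilities. For $i=0$, squaring shows that both gain if and only if
$$(\ell_u+\ell_v)(\ell_u-\ell_v+1)>0\quad\text{and}\quad(\ell_u+\ell_v)(\ell_v-\ell_u+1)>0.$$
This is equivalent to $\ell_u+\ell_v>0$ and $|\ell_u-\ell_v|<1$. ∎

If $u$ and $v$ have distance at most $\varepsilon w$, then $N[u]$ and $N[v]$ differ in at most $d\varepsilon D$ nodes. Thus
$$|h_u-h_v|\le d\varepsilon D+1.\tag{2}$$
As a consequence, very low energy forces segregation.

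**Lemma 2.** *If all tracts have diameter at most $\varepsilon w$, then*
$$\mathsf{Dis}(x)\ge2\left(-\frac{\mathcal E(x)}{D}-d\varepsilon-\frac1D-|\bar s|\right).$$

*Proof.* If a color is absent, then $\mathcal E\ge0$ and the claim is trivial. Otherwise, let $S$ be the orthogonal projection that averages over each tract. By (2),
$$-\mathcal E=-\langle Ss,h\rangle-\langle s,h-Sh\rangle\le D\|Ss\|_1+d\varepsilon D+1.$$
Moreover, $\mathsf{Dis}=\frac{n^2}{2br}\|Ss-\bar s\mathbf 1\|_1\ge2(\|Ss\|_1-|\bar s|)$. ∎

**Lemma 3.** *There are constants $c>0$ and $C_1\ge1$, depending only on $d$, with the following property. Let $R\ge4^d$, $W\ge2R$ and $L\ge4W$. Then there are real orthogonal projections $\Pi$ and $\Pi^-$ that commute with $A$, have all diagonal entries at most $C_1R\log^{d-1}R/D$, and satisfy*
$$\frac{\operatorname{tr}(A\Pi)}{n}\le C_1\log^dR,\qquad \frac{\operatorname{tr}(A^2(I-\Pi))}{n}\le C_1D\,\frac{\log^{d-1}R}{R},\qquad \frac{\operatorname{tr}(A\Pi^-)}{n}\le-c\log^dR.$$

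*Proof.* The Fourier mode with integer frequency $k\in(-L/2,L/2]^d$ has eigenvalue $\lambda_k=\prod_i\kappa(k_i)-1$. Here $\kappa(0)=W$, and otherwise
$$\kappa(k_i)=\frac{\sin\pi\xi}{\sin(\pi\xi/W)},\qquad \xi=\frac{W|k_i|}{L}.$$

Let *band* $j\ge1$ consist of the one-dimensional frequencies with $\xi\in[j-1,j)$. It contains at most a $4/W$ fraction of them, and $|\kappa|\le\min\{W,W/(2\xi)\}\le W/j$ on it. For $j\le W/2$, its *middle part* $\xi\in[j-\frac34,j-\frac14]$ contains at least a $1/(2W)$ fraction. There, $\kappa$ has sign $(-1)^{j-1}$ and $|\kappa|\ge W/(5j)$.

A *cell* is a product of bands $j_1,\dots,j_d$, and its *weight* is $J=j_1\cdots j_d$. It contains at most a $4^d/D$ fraction of all frequencies. On it we have $\lambda_k\le D/J$ and $\lambda_k^2\le2D^2/J^2+2$. There are at most $R(1+\log R)^{d-1}$ cells of weight at most $R$. Summing over cells,
$$\sum_{J\le R}\frac1J\le(1+\log R)^d,\qquad\sum_{J>R}\frac1{J^2}=O\!\left(\frac{\log^{d-1}R}{R}\right).$$
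The second bound follows by applying the cell count to dyadic ranges of weights.

Let $\Pi$ project onto the cells of weight at most $R$. This set of frequencies is symmetric, so $\Pi$ is real. Each diagonal entry equals the fraction of frequencies in the set. All claims on $\Pi$ follow, using $D\ge R$.

Let $\Pi^-$ project onto the products of middle parts with $j_1$ even, $j_2,\dots,j_d$ odd, and all $j_i\le R^{1/d}$. This is a symmetric subset of the previous set, and $\lambda_k\le-D/(5^dJ)$ on it. Therefore $\operatorname{tr}(A\Pi^-)/n\le-10^{-d}\sum1/J\le-c\log^dR$, where the sum runs over these cells. ∎

## 3 Instability of Random Placements

In this section, we show that a class of energy-decreasing processes drives the expected energy from $0$ down to $-\Omega(D)$.

Let $(X_t)$ be a continuous-time Markov chain on placements that starts from the random placement $X_0$. Its *drift* is $\mu(x)=\sum_y\operatorname{rate}(x,y)(y-x)$. For a random vector $a$, let $[a]_q=(\mathbb E\|a\|_q^q)^{1/q}$. We write
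$$h_t=h(X_t),\qquad P(t)=-\mathbb E\,\mathcal E(X_t),\qquad g(t)=-\mathbb E\langle\mu(X_t),h_t\rangle.$$
Since $A$ has zero diagonal, $P(0)=0$.

We call the chain a *descent process* with constants $t_1\in(0,1]$ and $C_0$ if it has the following properties.

- **(D1)** Every transition recolors one or two nodes and does not increase $\mathcal E$. Every node is recolored at rate at most $2$. The transitions that recolor two adjacent nodes have total rate at most $D$.
- **(D2)** For all $t',t\le t_1$ and every coupling $(x,y)$ of the laws of $X_{t'}$ and $X_t$,
$$-\mathbb E\langle\mu(x),h(y)\rangle\le g(t)+4[x-y]_2[h(y)]_2+1/D.$$
- **(D3)** For all $t\le t_1$, we have $[h_t]_1\le C_0(g(t)+P(t)+1)$.

Property (D2) says that, up to a small error, the drift of a nearby placement lowers the energy at $y$ no faster than the drift of $y$ itself. Property (D3) says that a large field causes a large loss of energy.

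**Theorem 1.** *For all $d,\beta,t_1,C_0$ there are $\gamma>0$ and $w_0$ such that, for $w\ge w_0$ and $L\ge W^4$, every descent process with these constants satisfies $\mathbb E\,\mathcal E(X_t)\le-\gamma D$ for all $t\ge t_1$.*

The proof has two parts. Property (D2) gives $P(t)\le\frac t2P'(t)$ up to a term caused by the initial randomness (Lemma 6). Once $P$ clearly exceeds this term, it must grow quadratically. A comparison of two copies of the process shows that $P$ does exceed it (Lemma 5).

Throughout the section, $c$ and $C$ are positive constants that depend only on $d,\beta,t_1,C_0$ and may change from line to line. In particular, they do not depend on the parameter $R$ of Lemma 3. We fix $R$ at the end and take $w$ large in terms of $R$. Put
$$\nu=\log^dR,\qquad\theta^2=\frac{\log^{d-1}R}{R},\qquad\sigma^2=\frac{C_1R\log^{d-1}R}{D},\qquad\tau_0=10\sigma\sqrt{D\log R}.$$
Then $\tau_0=10\sqrt{C_1R\nu}$ does not depend on $w$, and
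$$\tau_0\theta\le C\nu/\sqrt{\log R}.\tag{3}$$

We rescale time by $\tau=t\sqrt D$ and put $Q(\tau)=P(\tau/\sqrt D)$. By (D1), $Q$ and $Q'$ are nonnegative. We define the martingale $M_t$ by
$$X_t=X_0+\int_0^t\mu(X_{t'})\,dt'+M_t.$$
Finally, a random vector $a$ is *light* if $\Pr(|a_v|>y)\le2e^{-y^2/(2\sigma^2)}$ for all $v$ and $y>0$.

**Lemma 4.** *Let $t'\le t\le t_1$, $\tau=t\sqrt D\ge1$ and $q\ge1$. Then*
$$[X_t-X_{t'}]_q\le(2t)^{1/q},\qquad[AM_{t'}]_4\le C\sqrt{tD},\qquad[h_{t'}]_2\le C\tau\sqrt D,\tag{4}$$
$$|P'(t')-2g(t')|\le\frac1D,\qquad\frac{[h_t]_1}{\sqrt D}\le C\left(Q'(\tau)+\frac{\tau^2}{\sqrt D}\right).\tag{5}$$
*Moreover, every light vector $a$, however it depends on the process, satisfies*
$$\mathbb E\langle|a|,|h_t|\rangle\le C\left(\tau_0Q'(\tau)+\frac{\tau}{R^2}+\frac{\tau_0\tau^2}{\sqrt D}\right).\tag{6}$$

*Proof.* A node is recolored before time $t$ with probability at most $2t$, which gives the first bound.

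Each coordinate of $AM$ is a compensated jump process with jumps of size at most $2$ and rate at most $2D$. By the Burkholder–Rosenthal inequality, its fourth moment is at most $C((tD)^2+tD)$. As $tD\ge1$, the second bound follows. Since $|\mu_v|\le2$, we also get
$$[h_{t'}]_2\le[h_0]_2+2tD+[AM_{t'}]_2\le C\tau\sqrt D.$$

A transition by a vector $\Delta$ changes the energy by $2\langle\Delta,h\rangle+\langle\Delta,A\Delta\rangle$. The last term vanishes unless two adjacent nodes are recolored, and then its absolute value is $2/n$. Hence $|P'-2g|\le2D/n\le1/D$. Together with $|g(t')|\le2[h_{t'}]_1$, this yields $P(t)\le C\tau^2$. Now (D3) gives the second bound in (5).

For (6), split $a$ into the entries of absolute value at most $\tau_0/\sqrt D$ and the rest $a'$. The first part contributes at most $\tau_0[h_t]_1/\sqrt D$, to which we apply (5). An entry of $a'$ is nonzero with probability at most $2R^{-50}$, and $[a]_4\le C\sigma$. Thus $[a']_2\le C\sigma R^{-12}\le C/(R^2\sqrt D)$. By Cauchy–Schwarz and (4), $a'$ contributes at most $C\tau/R^2$. ∎

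The next lemma shows that the process cannot come to rest quickly.

**Lemma 5.** *If $R$ is large and $w$ is large in terms of $R$, then $Q'(\tau)\ge c\nu/\tau$ for all $\tau\in[\tau_0,R]$.*

*Proof.* In this proof, $O(\cdot)$ and $o(1)$ refer to $w\to\infty$ with $R$ fixed. They are uniform in $L$, in $\tau\le R$ and in the process. Let $t=\tau/\sqrt D$.

*Two copies.* Take independent centered Gaussian vectors $Z$, $Z'$ and $\Gamma$ with covariance matrices $I/2$, $(I-\Pi^-)/2$ and $\Pi^-/2$. Both $Z+Z'+\Gamma$ and $Z+Z'-\Gamma$ are standard Gaussian vectors, and their cross-covariance is $I-\Pi^-$.

Choose $q_\beta$ such that a standard Gaussian exceeds it with probability $\beta$. Let $X_0$ be blue where the first vector exceeds $q_\beta$, and let $\tilde X_0$ be blue where the second one does. From these placements, run two copies $X$ and $\tilde X$ of the chain with independent randomness. Each copy has the law of the original process. Put
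$$\zeta_t=X_t-\tilde X_t,\qquad Y(t)=-\mathbb E\langle\zeta_t,A\zeta_t\rangle.$$

Given $(Z',\Gamma)$, the entries of $\zeta_0$ are independent, and entry $v$ is nonzero with probability at most $2|\Gamma_v|$. Therefore, for $t'\le t$,
$$[\zeta_{t'}]_q^q\le2\sigma+4t=O(D^{-1/2}).\tag{7}$$

*The initial value of $Y$.* Consider two standard Gaussians with correlation $\rho$. By the Hermite expansion, the indicators that they exceed $q_\beta$ have covariance $\varphi(q_\beta)^2\rho$, up to an error of at most $\rho^2$. Here $\varphi$ is the Gaussian density. For $u\ne v$ this gives
$$\left|\mathbb E[\zeta_{0,u}\zeta_{0,v}]-2\varphi(q_\beta)^2\,\Pi^-_{uv}\right|\le2(\Pi^-_{uv})^2.$$
Since $\sum_u(\Pi^-_{uv})^2=\Pi^-_{vv}\le\sigma^2$, Lemma 3 yields
$$Y(0)\ge-2\varphi(q_\beta)^2\,\frac{\operatorname{tr}(A\Pi^-)}{n}-2\sigma^2\ge c\nu-o(1).$$

*$Y$ hardly decreases.* The calculation used for $P'$ shows that, at every time $t'\le t$,
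$$Y'\ge-2\,\mathbb E\langle\mu(X)-\mu(\tilde X),h-\tilde h\rangle-\frac2D
=4g+2\,\mathbb E\langle\mu(X),\tilde h\rangle+2\,\mathbb E\langle\mu(\tilde X),h\rangle-\frac2D.$$
Apply (D2) to both mixed terms. The terms with $g$ cancel, and (4) and (7) give
$$Y'(t')\ge-16[\zeta_{t'}]_2[h_{t'}]_2-6/D\ge-O(D^{1/4}).$$
As $t=O(D^{-1/2})$, we obtain
$$Y(t)\ge c\nu-o(1).\tag{8}$$

*An upper bound on $Y$.* Let $\omega=\zeta_0-\mathbb E[\zeta_0\mid Z',\Gamma]$. Write $\zeta_t=a+e$ with
$$a=\mathbb E[\zeta_0\mid Z',\Gamma]+\int_0^t\bigl(\mu(X_{t'})-\mu(\tilde X_{t'})\bigr)dt',\qquad e=\omega+M_t-\tilde M_t.$$

Given $(Z',\Gamma)$, the entries of $\omega$ are independent, centered and bounded, with variances at most $2|\Gamma_v|$. So the conditional fourth moment of $(A\omega)_v$ is at most $C(B_v^2+B_v)$, where $B_v=\sum_{u\in N[v]}|\Gamma_u|$. We have $\mathbb EB_v^2\le D^2\sigma^2=O(D)$. Together with (4), this gives $[Ae]_4=O(D^{1/4})$. By Hölder's inequality and (7),
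$$|\mathbb E\langle e,A\zeta_t\rangle|\le[Ae]_4[\zeta_t]_{4/3}=O(D^{1/4}D^{-3/8})=o(1).$$

For the other part, note that $|a_v|\le2|\Gamma_v|+4t$, that $\Gamma$ is light, and that $A\zeta_t=h_t-\tilde h_t$. Applying (5) and (6) to both copies, we get
$$Y(t)\le C(\tau_0+\tau)Q'(\tau)+C\tau/R^2+o(1).$$
Since $\tau_0\le\tau\le R$, comparing this with (8) proves the claim. ∎

We now derive the differential inequality. The exact factor $1/2$ in it is essential.

**Lemma 6.** *There is a constant $C_2$, independent of $R$, such that for $w$ large in terms of $R$ and all $1\le\tau\le t_1\sqrt D$,*
$$Q(\tau)\le\frac{\tau+C_2\tau_0}{2}\,Q'(\tau)+C_2\left(\nu+\theta\tau+\frac{\tau^{5/4}}{D^{1/8}}+\frac{\tau^{5/2}}{D^{1/4}}\right).$$

*Proof.* Let $t=\tau/\sqrt D$ and $\eta=X_t-X_0$. As $A$ is symmetric,
$$Q(\tau)=-\mathbb E\langle\eta,h_t\rangle-\mathbb E\langle\eta,h_0\rangle.$$

In the first term, split $\eta$ into drift and martingale. By (D2), (4) and (5), the drift contributes
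$$-\int_0^t\mathbb E\langle\mu(X_{t'}),h_t\rangle\,dt'\le t\,g(t)+Ct^{3/2}\tau\sqrt D+\frac1D\le\frac\tau2Q'(\tau)+C\frac{\tau^{5/2}}{D^{1/4}}.$$
Since $h_t=h_0+A\eta$ and $\mathbb E\langle M_t,h_0\rangle=0$, the martingale contributes at most
$$[AM_t]_4[\eta]_{4/3}\le C\sqrt{tD}\;t^{3/4}=C\frac{\tau^{5/4}}{D^{1/8}}.$$

For the second term, let $s_0=X_0-\beta\mathbf 1$. Write $h_0=Aa+e$ with $a=\Pi s_0$ and $e=A(I-\Pi)s_0$. Lemma 3 gives $[e]_2\le C\theta\sqrt D$. As $e$ is determined by $X_0$, we have $\mathbb E\langle M_t,e\rangle=0$. Hence
$$|\mathbb E\langle\eta,e\rangle|\le2t[e]_1\le C\theta\tau.$$

It remains to bound
$$-\mathbb E\langle\eta,Aa\rangle=\mathbb E\langle h_0,a\rangle-\mathbb E\langle h_t,a\rangle.$$
By Lemma 3, $\mathbb E\langle h_0,a\rangle=\beta(1-\beta)\operatorname{tr}(A\Pi)/n\le C\nu$. Since $\sum_u\Pi_{vu}^2=\Pi_{vv}\le\sigma^2$, Hoeffding's inequality shows that $a$ is light. So (6) applies to $\mathbb E\langle h_t,a\rangle$.

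The claim follows by adding all bounds, using $R^{-2}\le\theta$ and $\tau_0\le D^{1/4}$. ∎

*Proof of Theorem 1.* Put $z=\tau+C_2\tau_0$. Lemma 6 gives
$$\left(\frac{Q}{z^2}\right)'=\frac{zQ'-2Q}{z^3}\ge-2C_2\left(\frac{\nu}{z^3}+\frac{\theta}{z^2}+\frac{\tau^{-7/4}}{D^{1/8}}+\frac{\tau^{-1/2}}{D^{1/4}}\right).$$
We integrate from $\tau_1=K\tau_0$ to $\tau_2=t_0\sqrt D$, where $K>1$ and $t_0\le t_1$ are chosen below. Writing $z_i=\tau_i+C_2\tau_0$, we obtain
$$\frac{Q(\tau_2)}{z_2^2}\ge\frac{Q(\tau_1)-C_2\nu-2C_2\theta z_1}{z_1^2}-4C_2\left(D^{-1/8}+\sqrt{t_0}\right).\tag{9}$$
If $K\tau_0\le R$, then integrating Lemma 5 gives $Q(\tau_1)\ge c\nu\log K$. We choose the parameters in the following order.

1. Choose $K$ such that $c\log K\ge C_2+2$.
2. Choose $R$ so large that Lemma 5 applies, $K\tau_0\le R$, and $2C_2\theta z_1\le\nu$. The last condition can be met by (3).
3. Choose $t_0\le t_1$ such that $4C_2\sqrt{t_0}\le1/(4z_1^2)$.
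4. Choose $w_0$ so large that all lemmas apply, $\tau_2\ge\tau_1$, and $4C_2D^{-1/8}\le1/(4z_1^2)$.

The numerator in (9) is now at least $\nu\ge1$, so the right-hand side is at least $1/(2z_1^2)$. Hence
$$P(t_0)=Q(\tau_2)\ge\frac{t_0^2}{2z_1^2}\,D.$$
Neither $t_0$ nor $z_1$ depends on $w$ or $L$, and $P$ is nondecreasing. ∎

## 4 Agents with Peak One Half

In this section, we analyze the search dynamics for $\Lambda=\beta=1/2$. By Lemma 1(b), all profitable swaps of an agent give her the same utility. So this is the best-response dynamics with random activation and random tie-breaking.

We compare it with the *flip process* $(F_t)$, which starts from the same distribution. Every node has a Poisson clock of rate $2$. When the clock rings, the node changes its color if it is unstable.

**Lemma 7.** *The flip process is a descent process with $t_1=1$ and $C_0=2$.*

*Proof.* A flip of $v$ changes $\mathcal E$ by $-2\ell_v/n<0$, so (D1) holds. The drift is $\mu(x)_v=-4s_v$ if $s_vh_v>0$, and it is $0$ otherwise. For every vector $\psi$,
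$$-\langle\mu(x),\psi\rangle\le\Psi_x(\psi):=\frac4n\sum_v(s_v\psi_v)_+=\|\psi\|_1+2\langle s,\psi\rangle,$$
with equality for $\psi=h(x)$. Since $|\Psi_x(\psi)-\Psi_y(\psi)|\le2\|x-y\|_2\|\psi\|_2$, taking $\psi=h(y)$ gives (D2). The case of equality gives $g(t)=[h_t]_1-2P(t)$, and hence (D3). ∎

The flip process is local in the following sense. Fix $T$. Call a walk $v_0,\dots,v_j$ *active* if the clocks of $v_1,\dots,v_j$ ring at increasing times in $[0,T]$. Up to time $T$, the initial color of $u$ can affect a node only if an active walk, possibly of length $0$, leads from $u$ to that node. The expected number of active walks of length $j$ with a given first node, or with a given last node, is at most
$$(2DT)^j/j!.\tag{10}$$

**Lemma 8.** *Fix $w$, and let $u_L(t)$ be the expected fraction of unstable nodes in $F_t$. Then $u(t)=\lim_{L\to\infty}u_L(t)$ exists, and $u(t)\to0$ as $t\to\infty$.*

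*Proof.* Couple two large tori by using the same clocks and initial colors in a large cube around the origin. By (10), the two processes agree on $N[0]$ up to time $t$, with probability tending to $1$ as the cube grows. So the limit exists.

Every flip lowers $\mathcal E$ by at least $2/n$, and $\mathcal E\ge-D$. Hence $\int_0^\infty u_L\le D/4$, and by Fatou's lemma the same holds for $u$. An unstable node $v$ stays unstable while no clock in $N[v]$ rings. Thus $u(t+t')\ge e^{-2Dt'}u(t)$, and therefore $u(t)\le2D\int_t^\infty u\to0$. ∎

A *local average* is a function $\Theta(x)=\frac1n\sum_v\phi_v(x)$, where $\phi_v$ applies one fixed function with values in $[-1,1]$ to the color pattern on $N[v]$. Examples are $\mathcal E/D$ and the fraction of unstable nodes.

**Lemma 9.** *Fix $w$ and $T$, and let $(X_t)$ be the search dynamics. For every local average $\Theta$,*
$$\sup_{t\le T}\;\mathbb E\left|\Theta(X_t)-\mathbb E\,\Theta(F_t)\right|\to0\qquad\text{as }L\to\infty.$$

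*Proof.* Here $C_*$ denotes constants that depend only on $d$, $w$ and $T$. Fix $t\le T$. For $t'\le t$ put
$$H_{t'}(x)=\mathbb E[\Theta(F_{t-t'})\mid F_0=x].$$
Let $\Delta_uH$ be the change of $H$ when node $u$ is recolored.

By (10), $|\Delta_uH_{t'}|\le2De^{2DT}/n$. A node $z$ contributes to $\Delta_u\Delta_vH_{t'}$ only if active walks from both $u$ and $v$ reach $N[z]$. If $u$ and $v$ have distance more than $\sqrt L$, one of these walks has length at least $\sqrt L/(2w)-1$. For such *far* pairs, (10) gives $|\Delta_u\Delta_vH_{t'}|=o(1/n)$ uniformly.

Let $b_k$ and $r_k$ be the numbers of blue and red nodes of level $k$, and put
$$\mathcal I(x)=\frac1n\sum_{k=1}^{\delta/2}|b_k-r_k|.$$
Let $q_v$ be the rate at which the search dynamics recolors $v$. By Lemma 1(b), swaps take place only within one level $k\ge1$. We need two estimates for each such level.

*The rates are close to $2$.* If $\min\{b_k,r_k\}\le D$, then the sum of $|q_v-2|$ over the level is at most $4(b_k+r_k)\le4|b_k-r_k|+8D$. Otherwise every agent of the level has a partner, so $q_v$ averages to exactly $2$ over the level. A blue node has $q_v\ge1+(r_k-D)/b_k$, and a red node has $q_v\ge1+(b_k-D)/r_k$. Therefore
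$$\sum|q_v-2|=2\sum(2-q_v)_+\le2|b_k-r_k|+4D.$$

*Most swaps are far.* Let $m=(2\sqrt L+1)^d=o(n)$. A blue agent chooses a partner who is not far with probability at most $\min\{1,m/(r_k-D)_+\}$. We have $b_k\le(r_k-D)_++D+|b_k-r_k|$. So the blue agents of the level initiate such swaps at total rate at most $m+D+|b_k-r_k|$. The same holds for the red agents.

Let $\mathcal L^S$ and $\mathcal L^F$ be the generators of the two processes. A swap of $u$ and $v$ changes $H$ by $\Delta_uH+\Delta_vH+\Delta_u\Delta_vH$, and the total rate of swaps is at most $n$. The estimates above give, uniformly in $x$ and $t'\le t\le T$,
$$|(\mathcal L^S-\mathcal L^F)H_{t'}(x)|\le C_*\mathcal I(x)+o(1).$$
Since $\partial_{t'}H_{t'}=-\mathcal L^FH_{t'}$, Dynkin's formula yields
$$\Theta(X_t)=H_0(X_0)+\int_0^t(\mathcal L^S-\mathcal L^F)H_{t'}(X_{t'})\,dt'+\text{a martingale term}.$$
The martingale has jumps of size at most $C_*/n$ at rate at most $n$, so its variance is $O(1/n)$. The term $H_0(X_0)$ has mean $\mathbb E\,\Theta(F_t)$. Its variance is $O(1/n)$ by the Efron–Stein inequality. Thus
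$$\mathbb E|\Theta(X_t)-\mathbb E\,\Theta(F_t)|\le o(1)+C_*\int_0^t\mathbb E\,\mathcal I(X_{t'})\,dt'.\tag{11}$$

Each $(b_k-r_k)/n$ is a local average. Its expectation under the flip process is $0$, by the symmetry between the colors. Applying (11) to these functions and summing over $k$ gives
$$\mathbb E\,\mathcal I(X_t)\le o(1)+C_*\int_0^t\mathbb E\,\mathcal I(X_{t'})\,dt'.$$
By Grönwall's inequality, $\mathbb E\,\mathcal I(X_t)=o(1)$ uniformly on $[0,T]$. Now (11) proves the claim. ∎

We can now prove our main result.

**Theorem 2.** *For every $d\ge1$ there are $c>0$ and $w_0$ such that the search dynamics with $\Lambda=\beta=1/2$ has the following properties for every fixed $w\ge w_0$.*

*(a) With probability tending to $1$ as $L\to\infty$, the following holds at all times $t\ge1$, and in particular in the final SE. At least $cn$ agents have $f_v\le1/2-c$, and $\mathsf{Dis}(X_t)\ge c$ for every partition into tracts of diameter at most $cw$.*

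*(b) There is $T=T(d,w)$ such that for every fixed $t\ge T$, with probability tending to $1$ as $L\to\infty$, at least $cn$ nodes are centers of monochromatic cubes of radius $cw$ in $X_t$.*

*Proof.* Let $\gamma\le1$ be the constant that Theorem 1 gives for the flip process. Put $\alpha=\gamma/2$ and $c=\alpha/(4d)$, and assume that $D\ge8/\alpha$. By Lemma 9 and the law of large numbers, with probability tending to $1$ we have $\mathcal E(X_1)\le-\alpha D$ and $|\bar s|\le\alpha/8$. By Lemma 1(a), both bounds then hold at all later times.

(a) Lemma 2 with $\varepsilon=c$ gives $\mathsf{Dis}\ge\alpha$. The average level is $2\mathcal E\le-2\alpha D$, and every level is at least $-D/2$. Hence at least $2\alpha n$ nodes have $\ell_v\le-\alpha D$. By (1), they satisfy $f_v\le1/2-\alpha/2$.

(b) By Lemma 8, there is $T\ge1$ such that $u(t)\le\alpha/(2D)$ for all $t\ge T$. Fix such a time $t$. By Lemma 9, with probability tending to $1$, at most $\alpha n/D$ nodes are unstable in $X_t$. Then at most $\alpha n$ closed neighborhoods contain an unstable node.

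So at least $\alpha n$ nodes $v$ have $|h_v|=|\ell_v|\ge\alpha D$ and no unstable node in $N[v]$. By (2), the field is nonzero and has constant sign within distance $cw$ of such a node. A node that is not unstable is red if its field is positive, and blue if its field is negative. Thus this cube is monochromatic. ∎

For comparison, the expected fraction of agents with $|f_v-1/2|\ge c$ in the initial placement is at most $2e^{-2c^2D}$. Also, for even $L$, the checkerboard placement has $|f_v-1/2|=1/(2D)$ at every node. It gives every agent the highest attainable utility, and so it is a SE.

The order of the radius in (b) cannot be improved. The center of a monochromatic cube of radius $w$ is unstable. By Lemmas 8 and 9, the fraction of such centers vanishes when first $L\to\infty$ and then $t\to\infty$.

## 5 Agents with Smaller Peaks

In this section, we turn to the meeting dynamics. Its behavior changes when the share of the minority passes the peak.

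**Theorem 3.** *Fix $d\ge1$ and $\Lambda,\beta\in(0,1/2]$.*

*(a) If $\beta<\Lambda$, then $X_0$ is a SE with probability at least $1-ne^{-2(\Lambda-\beta)^2D}$.*

*(b) If $\beta>\Lambda$, then there are $c>0$ and $w_0$ with the following property. Let $w\ge w_0$ and $L\ge W^4$, and let all tracts have diameter at most $cw$. Then the meeting dynamics satisfies $\mathbb E\,\mathsf{Dis}(X_t)\ge c$ for all $t\ge1$, and the same bound holds for the final SE.*

*Proof.* (a) By Hoeffding's inequality, with the stated probability every closed neighborhood has blue fraction below $\Lambda$. Then no blue agent is above the peak, and Lemma 1(a) applies.

(b) Put $\alpha=\beta-\Lambda$. We show that, for large $w$, the meeting dynamics is a descent process with $t_1=\alpha/8$ and $C_0=4/(\beta(1-\beta))$. Property (D1) follows from Lemma 1(a) and the meeting rates.

Call $v$ *typical* if $|h_v|\le\alpha D/2$. Initially $|h_v|\le\alpha D/4$, except with probability $e^{-\Omega(D)}$. A meeting changes $h_v$ by at most $1$, and only if it involves a neighbor of $v$. The number of such meetings up to time $t_1$ is Poisson with mean at most $\alpha D/8$. So at every time $t\le t_1$, node $v$ is typical except with probability $e^{-\Omega(D)}$.

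Let a blue node $u$ and a red node $v$ be typical and not adjacent. Their swap changes the own-color counts as follows:

- for the blue agent, from $1+\beta\delta+h_u$ to $1+\beta\delta+h_v$;
- for the red agent, from $1+(1-\beta)\delta-h_v$ to $1+(1-\beta)\delta-h_u$.

All four numbers exceed $\Lambda D$. Hence the swap is profitable if and only if $h_u>h_v$.

Let $\mu^\circ$ be the drift obtained by applying this rule to all blue-red pairs. It differs from $\mu$ only through adjacent pairs and pairs with an atypical node. For $t\le t_1$ we get
$$\mathbb E\|\mu(X_t)-\mu^\circ(X_t)\|_1\le e^{-\Omega(D)}+2D/n=O(D^{-3}).$$
As $|h_v|\le D$, replacing $\mu$ by $\mu^\circ$ changes $g(t)$ and the left-hand side of (D2) by $O(D^{-2})$.

For every vector $\psi$,
$$-\langle\mu^\circ(x),\psi\rangle\le\Psi_x(\psi):=\frac1{n^2}\sum_{u,v}x_u(1-x_v)(\psi_u-\psi_v)_+,$$
with equality for $\psi=h(x)$. Furthermore,
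$$|\Psi_x(\psi)-\Psi_y(\psi)|\le\frac1{n^2}\sum_{u,v}\bigl(|x_u-y_u|+|x_v-y_v|\bigr)\bigl(|\psi_u|+|\psi_v|\bigr)\le4\|x-y\|_2\|\psi\|_2.$$
Taking $\psi=h(y)$ proves (D2).

For (D3), let $J$ be the sum of $|h_u-h_v|$ over all blue nodes $u$ and red nodes $v$. Using $y_+=(|y|+y)/2$ and $\bar h=\delta\bar s$, we find
$$\Psi_x(h(x))=\frac{J}{2n^2}+\frac{\mathcal E(x)-\delta\bar s^2}{2}.$$
Let $m_b$ and $m_r$ be the averages of $h$ over the blue and the red nodes. By the triangle inequality,
$$\sum_{u\text{ blue}}|h_u-m_r|\le\frac Jr,\qquad|m_b-m_r|\le\frac{J}{br}.$$
Since $\bar h$ lies between $m_b$ and $m_r$, the sum of $|h_u-\bar h|$ over the blue nodes is at most $2J/r$. Likewise, the sum over the red nodes is at most $2J/b$. Hence $J\ge\frac{br}{2}\|h-\bar h\mathbf 1\|_1$, which also holds trivially if a color is absent.

With $br/n^2\ge\beta(1-\beta)-|\bar s|$, we obtain
$$\Psi_x(h(x))\ge\frac{\beta(1-\beta)}{4}\|h(x)\|_1+\frac{\mathcal E(x)}{2}-O(D|\bar s|).$$
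Swaps preserve $\bar s$, and $\mathbb E|\bar s|\le n^{-1/2}\le D^{-2}$. Taking expectations gives (D3).

Theorem 1 now yields $\mathbb E\,\mathcal E(X_1)\le-\gamma D$, and the energy never increases afterwards. By Lemma 2 with $\varepsilon=c=\gamma/(4d)$, the expected index is at least $\gamma$ for large $w$. ∎

Both parts apply when $L\ge W^4$ and $\log L=o(D)$, for example when $L=W^4$. In this range, consider tracts with $\Theta(w^d)$ nodes and diameter a sufficiently small constant times $w$. As $w\to\infty$, the expected index of the final SE tends to $0$ for $\beta<\Lambda$ and stays bounded away from $0$ for $\beta>\Lambda$.

## 6 Conclusion and Future Work

Tolerance guarantees that profitable swaps converge on regular graphs, but it does not guarantee that a mixed city stays mixed. On tori with large Moore neighborhoods, even agents with a symmetric wish for a fifty-fifty mix create homogeneous blocks under the search dynamics. The overlap of the neighborhoods is essential for this. If the neighborhoods are disjoint blocks of $D$ nodes, then the proof of Lemma 1(b) shows that every profitable swap reduces the imbalance of both blocks involved.

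Several questions remain open. The bounds on utility and dissimilarity hold in the final SE, but we prove exactly monochromatic cubes only at fixed times. Our constants are small and $w_0$ is large, so the theorems say nothing about small neighborhoods. We also do not treat the meeting dynamics at $\beta=\Lambda$, which includes $\Lambda=\beta=1/2$, or the search dynamics for $\Lambda<\beta$.

Finally, the proof of Theorem 1 uses the shape of the neighborhoods only through Lemma 3, where cubes provide the logarithmic gain in (3). We do not obtain this gain for Euclidean balls in dimension $d\ge2$. It would be interesting to characterize the graphs on which tolerant agents preserve integration.
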